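# Limits of Efficient Localization on Lateration Graphs in the Presence of Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** On a lateration graph with well-conditioned landmarks, sequential lateration is known to be accurate when the noise is exponentially small in the number $n$ of nodes. We ask whether any efficient method tolerates substantially more noise, and show that in dimension two or higher none does, unless NP = RP. If $\kappa$ bounds the conditioning, noise of size $\kappa^{-Cn}$ is harmless, while under Gaussian noise of size $\kappa^{-cn}$ even a small constant mean squared error is out of reach in polynomial time. This holds on frameworks where stress minimization is stable with a constant independent of $n$. The proof rests on a version of Kempe's universality theorem in which every new joint is placed by a nondegenerate trilateration.

## 1 Introduction

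Network localization, or multidimensional scaling with missing dissimilarities, asks for the positions of $n$ points given some of their pairwise distances. It is NP-hard in every fixed dimension [17]. The standard tractable case is that of lateration graphs [5, 9], whose nodes can be placed one at a time. We determine how much noise this tractability survives.

### 1.1 Setting

We use the model of Arias-Castro and Vishwanath [4]. The dimension $p\ge2$ is fixed. For a graph $\mathcal G=([n],\mathcal E)$ and a latent configuration $\mathbf x=(x_1,\dots,x_n)$ in $\mathbb R^p$, one observes
$$d_{ij}^2=\|x_i-x_j\|^2+\varepsilon_{ij},\qquad (i,j)\in\mathcal E .$$
Algorithms receive these numbers to polynomially many bits. Negative values may be replaced by zero without affecting any statement. The *stress* of a configuration $\mathbf y$ is $\sum_{\mathcal E}(\|y_i-y_j\|^2-d_{ij}^2)^2$. Accuracy is measured by
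$$\operatorname{dist}(\mathbf y,\mathbf x)=\min_g\max_i\|y_i-g(x_i)\|,\qquad \operatorname{mse}(\mathbf y,\mathbf x)=\min_g\frac1n\sum_i\|y_i-g(x_i)\|^2,$$
where $g$ ranges over the isometries of $\mathbb R^p$.

In a *lateration graph*, the first $p+1$ nodes, called the *seed*, form a clique, and every later node has $p+1$ designated earlier neighbors, called its *landmarks*. The ordering and the landmarks are part of the input. Seed nodes have depth $0$, and any other node is one deeper than its deepest landmark. The *depth* of the graph is the largest depth of a node.

The *width* of a point set is the least distance between two parallel hyperplanes enclosing it. We call $\mathbf x$ **$\kappa$-regular** if $\|x_i\|\le\kappa$ for all $i$, and the seed and every landmark set have width at least $1/\kappa$. We call $\mathbf x$ **$K$-stable** if every configuration $\mathbf y$ satisfies
$$\operatorname{dist}(\mathbf y,\mathbf x)\le K\max_{(i,j)\in\mathcal E}\big|\|y_i-y_j\|^2-\|x_i-x_j\|^2\big| .$$
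Regularity says that each lateration is well conditioned, and stability says that the whole problem is. A stress minimizer $\mathbf y^*$ has stress at most $\|\varepsilon\|^2=\sum_{\mathcal E}\varepsilon_{ij}^2$. For a $K$-stable configuration it therefore satisfies, at every noise level,
$$\operatorname{dist}(\mathbf y^*,\mathbf x)\le 2K\|\varepsilon\|. \tag{1.1}$$

### 1.2 Methods

*Sequential lateration* embeds the seed by classical scaling and each later node by classical lateration. With $p+1$ affinely independent landmarks $y_a$ and dissimilarities $d_a$, the latter returns the unique point $y$ for which $\|y-y_a\|^2-d_a^2$ does not depend on $a$. The procedure is exact without noise [5, 9], and Anderson et al. [3] expected lateration structure to be important for the tractability of the noisy problem too.

For configurations in general position, [4] proves that both sequential lateration and stress minimization satisfy
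$$n\operatorname{mse}(\mathbf y,\mathbf x)\le A\|\varepsilon\|^2\quad\text{whenever }\|\varepsilon\|\le\sigma. \tag{1.2}$$
For $\kappa$-regular configurations, the explicit constants there have the form $A=\kappa^{O(n)}$ and $\sigma=\kappa^{-O(n)}$. The accompanying lower bound on $A$ does not grow with $n$.

The closest negative result is due to Evrendilek and Akcan [10], who showed that localizing a trilateration graph from imprecise ranges is NP-complete, however small the errors. By the bound just quoted, hardness at arbitrarily small noise cannot come from uniformly regular instances. In [2] the same authors attribute the intractability to flip ambiguities, the failure that Moore et al. [16] guard against by using only well-shaped cliques. Aspnes, Goldenberg and Yang [6] proved hardness for unit disk graphs, even with a unique solution, but without lateration structure.

### 1.3 Contribution and content

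These results leave a question. *If every lateration is well conditioned, and the whole problem is too, can an efficient algorithm tolerate noise that is not exponentially small?*

Our main contribution is a negative answer. For $\kappa$-regular, $K$-stable configurations, the noise level that polynomial-time algorithms can tolerate is $\exp(-\Theta(n\log\kappa))$, unless NP = RP. By (1.1), stress minimization tolerates noise of order $1/n$ per edge on the same class. So there is an exponential gap between the statistical and computational limits, and sequential lateration attains the computational limit up to the constant in the exponent.

We also show that the minimum stress of a lateration graph is NP-hard to approximate within an exponential factor, and that the exponential size of $A$ in (1.2) is necessary.

The main tool is a universality theorem. Kempe [14] showed that linkages can draw algebraic curves; see [1, 13] for modern treatments. Gallet et al. [11] gave short constructions for rational curves, based on antiparallelograms, which underlie our construction as well. Our requirement is that each new joint be tied to *three* earlier joints that never become collinear, so that the linkage is overconstrained at every step. We show that every bounded rational curve can still be drawn. A lateration graph can then iterate an expanding map of the circle. As in symbolic dynamics [15], this unpacks a certificate for an NP problem from the digits of one tiny angle.

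Section 2 states the results. Section 3 proves the universality theorem and turns it into gates that tolerate noise. Section 4 contains the reductions, and Section 5 is a discussion.

## 2 Noise threshold for efficient localization

We begin with the tractable regime. The following is a maximum-norm version of [4, Theorem 2.1], included for comparison.

**Proposition 2.1.** *Let $\kappa\ge2$, and let $\mathbf x$ be $\kappa$-regular on a lateration graph of depth $D$. Set $\eta=\max|\varepsilon_{ij}|$ and $\Lambda=12p\kappa^3(12\kappa^2)^D$. If $\Lambda\eta\le1/(4\kappa)$, then sequential lateration returns $\mathbf y$ with $\operatorname{dist}(\mathbf y,\mathbf x)\le\Lambda\eta$.*

Since $D\le n$, noise below $\kappa^{-Cn}$ gives error below $\kappa^{-n}$, for a suitable $C=C(p)$. This remains true if each point is rounded to $O(n\log\kappa)$ bits, so the running time is polynomial.

In the next three statements, $c>0$ and $\kappa_0$ depend only on $p$, and $\kappa\ge\kappa_0$ is any fixed integer.

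**Theorem 2.2.** *There is $K=K(p,\kappa)$ with the following property. Suppose that a randomized polynomial-time algorithm returns, with probability at least $2/3$, a configuration $\mathbf y$ with*
$$\operatorname{mse}(\mathbf y,\mathbf x)\le 1/100$$
*whenever $n$ is large, $\mathcal G$ is a lateration graph, $\mathbf x$ is $\kappa$-regular, $K$-stable and in general position, and the $\varepsilon_{ij}$ are independent centered Gaussians with standard deviation $\kappa^{-cn}$. Then NP = RP.*

**Theorem 2.3.** *There is $\gamma=\gamma(p,\kappa)>0$ such that it is NP-hard to distinguish lateration graphs whose minimum stress is at least $\gamma$ from those for which:*

*(a) some $\kappa$-regular configuration in general position has stress at most $\kappa^{-2cn}$. Under the exponential time hypothesis, this cannot be done in time $2^{o(n/\log n)}$.*

*For each fixed $D\ge D_0(p,\kappa)$, NP-hardness also holds on graphs of depth at most $D$, with (a) replaced by:*

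*(b) some $\kappa$-regular configuration in general position fits every $d_{ij}^2$ to within $\kappa^{-cD}$.*

**Proposition 2.4.** *For infinitely many $n$, there is a lateration graph with a $\kappa$-regular configuration in general position for which (1.2), for either method and any $\sigma>0$, forces $A\ge\kappa^{cn}$.*

These are proved in Section 4. Here we prove Proposition 2.1, by way of a lemma that is also used later.

**Lemma 2.5.** *Let $\kappa\ge1$. Suppose that $x,x_0,\dots,x_p$ have norm at most $\kappa$ and that $\{x_0,\dots,x_p\}$ has width at least $1/\kappa$.*

*(a) If $|d_{ab}^2-\|x_a-x_b\|^2|\le\eta\le1/(6p\kappa^2)$ for all $a\ne b$, then the $d_{ab}$ are the distances of a configuration, unique up to isometry, that lies within $12p\kappa^3\eta$ of $(x_0,\dots,x_p)$.*

*(b) Let $\delta\le1/(4\kappa)$ and $t\in\mathbb R$. If $\|y_a-x_a\|\le\delta$ and $\big|\|y-y_a\|^2-\|x-x_a\|^2-t\big|\le\delta$ for all $a$, then $\|y-x\|\le12\kappa^2\delta$.*

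*Proof.* (a) Let $X$ have columns $x_a-x_0$. The width assumption gives $\|X^{-1}\|\le2\kappa$. The matrix $G$ with entries $(d_{0a}^2+d_{0b}^2-d_{ab}^2)/2$, where $d_{aa}=0$, is within $3p\eta/2$ of $X^\top X$ in operator norm. Thus $P=X^{-\top}GX^{-1}$ satisfies $\|P-I\|\le6p\kappa^2\eta\le1$. The columns of $P^{1/2}X$ have Gram matrix $G$ and differ from those of $X$ by at most $2\kappa\|P-I\|$.

(b) We have $\big|\|x-y_a\|^2-\|x-x_a\|^2\big|\le5\kappa\delta$. Hence the numbers
$$\|y-y_a\|^2-\|x-y_a\|^2=\|y\|^2-\|x\|^2-2\langle y-x,y_a\rangle$$
lie within $6\kappa\delta$ of $t$. The $y_a$ have width at least $1/(2\kappa)$, so the range of these numbers is at least $\|y-x\|/\kappa$. ∎

*Proof of Proposition 2.1.* Align the seed using part (a). By part (b) and induction, the nodes of depth at most $j$ have error at most $12p\kappa^3(12\kappa^2)^j\eta$. ∎

## 3 Lateration with moving landmarks

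### 3.1 Universality

Let $\mathbb T$ be the unit circle and $\mathbb D$ the open unit disk in $\mathbb C$. Let $\mathcal R$ be the space of rational functions with no pole on $\mathbb T$. We view $f\in\mathcal R$ as a point that moves in the plane as $z$ runs over $\mathbb T$.

Two functions $f,g\in\mathcal R$ are *linked* if $|f-g|$ is constant on $\mathbb T$. We say that $f$ is *laterated from* a set of functions if it is linked to three of them whose values are non-collinear at every $z\in\mathbb T$.

For $a\in\mathbb D$, let
$$b_a(z)=\frac{z-a}{1-\bar az}.$$
This automorphism of $\mathbb D$ has modulus one on $\mathbb T$, and its only pole is $1/\bar a$, read as $\infty$ when $a=0$. Fix
$$a_1=0,\quad a_2=1/2,\quad a_3=\mathrm i/2,\qquad u_0=1,\quad u_j=b_{a_j}.$$
The $u_j$ are linearly independent, and $u_1(z)=z$. For distinct $j,l\in\{1,2,3\}$, comparing poles gives
$$u_ju_l=\text{const}+c_{jl}u_j+c_{lj}u_l,\qquad c_{jl}=u_l(1/\bar a_j)=1/\overline{u_l(a_j)}. \tag{3.1}$$
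Let $\Delta\subset\mathbb Q(\mathrm i)$ consist of $0,1,\mathrm i$ and the coefficients in these three identities. Define the finite set
$$\mathcal S=\Big\{\sum_{j=0}^3\delta_ju_j:\ \delta_j\in\Delta\Big\}.$$
A *program* is a finite sequence in $\mathcal R$ that starts with the elements of $\mathcal S$, and in which each later term is laterated from earlier terms. Repetitions are allowed.

**Theorem 3.1.** *Every $f\in\mathcal R$ is the last term of a program that extends $\mathcal S$. The length of the program and the degrees of its terms can be bounded in terms of the degree of $f$ alone.*

The proof uses the following lemma, which creates a new pole.

**Lemma 3.2.** *Let $q\in\mathbb D$, let $\alpha_1,\alpha_2,\alpha_3\in\mathbb D\setminus\{q\}$ be distinct, and let $k\ne0$ be an integer. Let $\zeta$ be the pole of $b_q^k$, and set $v_j=b_{\alpha_j}/b_{\alpha_j}(\zeta)$.*

*(a) Suppose that $v_1,v_2,v_3$ are non-collinear at every $z\in\mathbb T$. Let $V\subset\mathcal R$ be a linear space containing $1$, the three $b_{\alpha_j}$, and $b_q^l$ for all $l$ strictly between $0$ and $k$. Then every element of $V+\mathbb Cb_q^k$ outside $V$ is laterated from $V$.*

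*(b) The non-collinearity holds if the $\alpha_j$ lie on a hyperbolic circle centered at $q$, that is, if $|b_q(\alpha_j)|$ does not depend on $j$.*

*Proof.* (a) Let $f=g+tb_q^k$ with $g\in V$ and $t\neq0$, and put
$$f_j=f-tb_q^kv_j=g+tb_q^k(1-v_j).$$
Since $v_j(\zeta)=1$, the function $b_q^k(1-v_j)$ has a pole of order less than $|k|$ at $\zeta$. It has at most a simple pole at $1/\bar\alpha_j$, and no other pole on the Riemann sphere. Subtracting multiples of $b_{\alpha_j}$ and of the lower powers $b_q^l$ leaves a constant, so $f_j\in V$. On $\mathbb T$ we have $|f-f_j|=|t/b_{\alpha_j}(\zeta)|$, and the triangle $(f_j(z))_j$ is similar to $(v_j(z))_j$.

(b) Put $w=b_q(z)$, $\beta_j=b_q(\alpha_j)$ and $r=|\beta_j|<1$. The automorphisms $b_{\alpha_j}$ and $b_{\beta_j}\circ b_q$ have the same zero, so they agree up to a constant factor. The point $\zeta$ corresponds to $w=\infty$ if $k>0$, and to $w=0$ if $k<0$. Hence, up to a common factor $1$ or $r^{-2}$,
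$$v_j(z)=\frac{r^2-\bar\beta_jw}{1-\bar\beta_jw}.$$
For $z\in\mathbb T$, the $\bar\beta_jw$ are distinct points of the circle $|t|=r$. The Möbius map $t\mapsto(r^2-t)/(1-t)$ has no pole on that circle, so it sends them to three distinct points of a circle. ∎

*Proof of Theorem 3.1.* For any $g\in\mathcal R$ and $t\in\mathbb C$, the function $g+tu_j$ is laterated from $\{g,\,g+u_j,\,g+\mathrm iu_j\}$. By induction on the number of coefficients outside $\Delta$, every element of $V_0=\operatorname{span}(u_0,\dots,u_3)$ ends a program of bounded length.

The circle through $a_1,a_2,a_3$ lies in $\mathbb D$, so it is a hyperbolic circle with some center $q_0$. For $\alpha_j=a_j$ and $k=1$, the functions $v_j=\overline{u_j(q)}\,u_j$ depend continuously on $q$. By Lemma 3.2(b) and compactness of $\mathbb T$, they are never collinear when $q$ lies in a small open neighborhood $U$ of $q_0$. So for $q\in U$, Lemma 3.2(a) adjoins $b_q$ to any space containing $V_0$.

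Now let $q\in\mathbb D$ be arbitrary. Some hyperbolic circle centered at $q$ has an arc in $U$. Choose $\alpha_1,\alpha_2,\alpha_3$ on this arc and adjoin the $b_{\alpha_j}$. The lemma then adjoins $b_q,b_q^2,\dots$ in turn, or $b_q^{-1},b_q^{-2},\dots$ in turn.

Every point off $\mathbb T$ is the pole of some $b_q^{\pm1}$. By partial fractions, a function $f$ of degree $\nu$ lies in a space obtained from $V_0$ by at most $4\nu$ extensions. All elements of that space have degree at most $4\nu+3$. At each extension a new element needs only three elements of the preceding space, which bounds the length of the program. ∎

### 3.2 Registers and gates

Write $\mathbb R^p=\mathbb C\times\mathbb R^{p-2}$. Let $H$ consist of the origin and the standard basis of $\mathbb R^{p-2}$, so that $H$ is a single point when $p=2$.

A program defines a graph with a node $(f,h)$ for each term $f$ and each $h\in H$. Two nodes are joined whenever their functions are linked. The *position at $z$* of $(f,h)$ is $(f(z),h)$, and the resulting edge lengths do not depend on $z$. If $f$ is laterated from $f_1,f_2,f_3$, the landmarks of $(f,h)$ are $(f_2,0)$, $(f_3,0)$ and the $p-1$ nodes $\{f_1\}\times H$. They are affinely independent at every $z$.

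A *register* is a copy of the graph defined by $\mathcal S$. We write $X(z)$ for its configuration at $z$, and say that it then *holds* $z$. Its motionless nodes $\Delta\times H$ form a clique, called the *frame*. The node $(u_1,0)$, whose position is $(z,0)$, is called the *pointer*.

Let $\varphi\in\mathcal R$ map $\mathbb T$ onto $\mathbb T$. A *$\varphi$-gate* is the graph of a program that contains, after its initial segment $\mathcal S$, the function $f\circ\varphi$ for each nonconstant $f\in\mathcal S$. Such programs exist by Theorem 3.1 and concatenation. The initial segment gives the *input register*. The functions $f\circ\varphi$, together with the same frame, give the *output register*. At $z$, the input holds $z$ and the output holds $\varphi(z)$.

We use gates for three maps:
$$\mu_\lambda=b_{(\lambda-1)/(\lambda+1)},\qquad \psi(z)=\mu_4(z^3),\qquad \chi(z)=z\,\frac{z^3+2}{2z^3+1}.$$
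The last is Halley's iteration for the equation $z^3=1$.

**Lemma 3.3.** *There are integers $M,N,\lambda_0$, depending only on $p$, such that for every integer $\lambda\ge\lambda_0$ each of $\mu_\lambda,\psi,\chi$ has a gate with at most $N$ nodes and algebraic edge lengths. At every $z\in\mathbb T$, its positions have norm at most $\lambda^M$ and its landmark sets have width at least $\lambda^{-M}$.*

*Proof.* For real $\lambda\ge1$ and $f\in\mathcal S$, the function $f\circ\mu_\lambda$ has degree at most three. Theorem 3.1 thus gives gates whose lengths and degrees are bounded uniformly in $\lambda$.

Consider the assertion that some $\mu_\lambda$-gate within these bounds has, at every $z$, norms at most $\kappa$ and widths at least $1/\kappa$. Quantifying over the coefficients makes this a first-order formula in $(\lambda,\kappa)$ over the reals, with rational parameters. For each $\lambda$ it holds for some $\kappa$, by compactness of $\mathbb T$. By the Tarski–Seidenberg theorem, the infimum of such $\kappa$ is a semialgebraic function of $\lambda$. A semialgebraic function on a half-line grows at most polynomially [8, §2.6], so the assertion holds with $\kappa=\lambda^M$ for large $\lambda$.

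For integer $\lambda$, the admissible coefficients form a nonempty semialgebraic set defined over $\mathbb Q$, and such a set contains an algebraic point. The same reasoning applies to the two fixed maps. ∎

### 3.3 Gates in the presence of noise

The *misfit* of a placement on a set of edges is the largest absolute difference between a squared length and its prescribed value. If the pointer of a register is placed at $(w,h)$ with $w\ne0$, the *reading* of the register is $w/|w|$.

**Proposition 3.4.** *Consider placements in which the frame is at its exact position. There are $\delta_0,C_0>0$, depending only on $p$, such that the following hold.*

*(a) If a register lies within $\delta_0$ of some $X(z')$ and has misfit at most $\eta$, then it lies within $C_0\eta$ of $X(z)$, where $z$ is its reading.*

*(b) Suppose that this register is the input of a $\varphi$-gate with misfit at most $\eta\le\eta_0$. Then every node of the gate is within $C\eta$ of its position at $z$. In particular, the output register is within $\delta_0$ of $X(\varphi(z))$, and its reading is within $C\eta$ of $\varphi(z)$. Here $\eta_0>0$ and $C$ depend only on the gate.*

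Part (a) applies again to the output register. The constants therefore do not deteriorate along a chain of gates.

Recall that an *infinitesimal flex* of a configuration $\mathbf x$ is a family of velocities $v_i$ with $\langle x_i-x_j,v_i-v_j\rangle=0$ on every edge. Let $\dot X(z)$ be the derivative of $X(e^{\mathrm i\theta})$ in $\theta$. It is a flex, and it is nonzero because the pointer moves.

**Lemma 3.5.** *For every $z\in\mathbb T$, each infinitesimal flex of $X(z)$ that vanishes on the frame is a multiple of $\dot X(z)$.*

*Proof.* Call $(g+\Delta u_j)\times H$ a *$j$-block* when $g\in\mathcal S$ has $j$th coefficient zero. A block is a clique that affinely spans $\mathbb R^p$. On it, the flex is the restriction of an infinitesimal isometry.

Call an infinitesimal isometry *horizontal* if it has the form $(w,h)\mapsto(\mathrm i\theta w+t,0)$ with $\theta\in\mathbb R$ and $t\in\mathbb C$. One that agrees with a horizontal one on $\{w\}\times H$ is itself horizontal, because their difference vanishes on $\{w\}\times\mathbb R^{p-2}$. Every block is connected to the frame through blocks overlapping in such sets. So every block moves horizontally.

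Take two $j$-blocks whose functions $g$ differ in one coefficient. They are translates by some $e\in\mathbb C\setminus\{0\}$, and corresponding nodes are joined. If their motions have parameters $(\theta,t)$ and $(\theta',t')$, then
$$\operatorname{Re}\big[\bar e\,(\mathrm i(\theta'-\theta)w+t'-t)\big]=0$$
at three non-collinear points $w$. This forces $\theta'=\theta$. All $j$-blocks thus share an angular velocity $\theta_j$, with $\theta_0=0$. The velocity of the node $(\sum\delta_ju_j,h)$ is then $(\sum\mathrm i\theta_j\delta_ju_j(z),0)$.

By (3.1), the product $u_ju_l$ belongs to $\mathcal S$, and it is linked to $0$. The corresponding edge gives
$$\theta_j\operatorname{Im}\big(c_{jl}\overline{u_l(z)}\big)+\theta_l\operatorname{Im}\big(c_{lj}\overline{u_j(z)}\big)=0.$$
The first coefficient vanishes exactly when $u_l(z)$ is a real multiple of $u_l(a_j)$. This means that $z$ is an endpoint of the hyperbolic geodesic through $a_j$ and $a_l$. By symmetry, the same holds for the second coefficient.

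The three geodesics are distinct and meet pairwise inside $\mathbb D$, so no two share an endpoint. Hence at least two of the three equations have both coefficients nonzero. Their solutions $(\theta_1,\theta_2,\theta_3)$ form a space of dimension at most one. ∎

*Proof of Proposition 3.4.* (a) Choose $z'$ so that $X(z')$ is nearest to the placement in Euclidean norm, and write the placement as $X(z')+v$. Then $\|v\|=O(\delta_0)$, $v$ vanishes on the frame, and $v\perp\dot X(z')$. The squared lengths change by $L(z')v+O(\|v\|^2)$, where the linear map $L(z')$ has the flexes as its kernel.

By Lemma 3.5 and compactness, $\|L(z')v\|\ge c_0\|v\|$ for all such $z'$ and $v$, with $c_0>0$. For small $\delta_0$ this gives $\|v\|=O(\eta)$. Looking at the pointer, $|z-z'|=O(\eta)$, and the claim follows.

(b) Starting from (a), apply Lemma 2.5(b) with $t=0$ to the finitely many remaining nodes of the gate, in order. ∎

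## 4 Hardness of localization and of stress minimization

Given $\kappa$, set $\lambda=\lfloor(\kappa/2)^{1/M}\rfloor$ and $c=1/(60MN)$. We take $\kappa_0$ so large that $\lambda\ge\max\{\lambda_0,34\}$ and the standard simplex has width at least $1/\lambda$. Then $2\lambda^M\le\kappa\le\lambda^{2M}$, and so
$$\kappa^{-cn}\ge\lambda^{-k/2}\qquad\text{whenever }n\le15Nk. \tag{4.1}$$
Fix the three gates of Lemma 3.3. In this section $C$ denotes constants depending only on $p$ and $\kappa$.

### 4.1 Three maps of the circle

We describe $z=e^{\mathrm i\theta}$ by its angle $\theta\in(-\pi,\pi]$, and measure Lipschitz constants in this coordinate. Let $\omega=e^{2\pi\mathrm i/3}$. For $s\in\{-1,0,1\}$, let $I_s$ be the closed arc with center $\omega^s$ and half-length $\pi/6$. These arcs lie in $J_0=\{|\theta|\le5\pi/6\}$, which lies in the interior of $J=\{|\tan(\theta/2)|\le4\}$.

**Lemma 4.1.**

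*(a) The map $\mu_\lambda$ multiplies $\tan(\theta/2)$ by $\lambda$. Its inverse is $\tfrac12$-Lipschitz on $J$ and maps $J$ into $J_0$.*

*(b) Over $J$, the map $\psi$ has three inverse branches $\psi_s^{-1}:J\to I_s$, each $\tfrac{17}{24}$-Lipschitz.*

*(c) The map $\chi$ fixes $\omega^s$ and is $\tfrac45$-Lipschitz on $I_s$. Its $\ell$th iterate maps $I_s$ to within $\exp(-3^\ell/2)$ of $\omega^s$.*

*Proof.* Put $\tau=\tan(\theta/2)$, so that $(z-1)/(z+1)=\mathrm i\tau$. Substitution shows that $\mu_\lambda$ multiplies this ratio by $\lambda$. The angular derivative of $\mu_\lambda^{-1}$ is therefore $\lambda(1+\tau^2)/(\lambda^2+\tau^2)$, which on $J$ is at most $17\lambda/(\lambda^2+16)$. This gives (a).

In the same way, $\mu_4^{-1}$ is $\tfrac{17}{8}$-Lipschitz on $J$ and maps it onto $\{|\theta|\le\pi/2\}$. Taking cube roots gives (b).

For (c), compute $\chi'(z)=2(z^3-1)^2/(2z^3+1)^2$. If $z\in I_s$ is at angle $t$ from $\omega^s$, then $|z^3-1|^2\le\min\{2,9t^2\}$ and $|2z^3+1|^2\ge5$. So $|\chi'|\le4/5$, and $\chi(z)$ is at angle at most $\tfrac65t^3$ from $\omega^s$. It remains to note that $\sqrt{6/5}\,\pi/6<e^{-1/2}$. ∎

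### 4.2 Encoding a coloring problem

Let $\Gamma$ be a graph on $[m]$ in which $\{1,2\}$ is an edge. A *normalized coloring* is a proper coloring $s:[m]\to\{-1,0,1\}$ with $s_1=0$ and $s_2=1$. We may assume that $m$ is large, since bounded instances can be solved directly. Put $k=\lceil m\log m\rceil$ and $\ell=\lceil2\log m\rceil$.

We connect gates by identifying registers. All gates share one frame, and the seed is the standard simplex in that frame. The network has three parts:

- an *amplifier* $A_0\to A_1\to\dots\to A_k$, made of $\mu_\lambda$-gates;
- a *digit chain* $A_k=B_1\to B_2\to\dots\to B_{m+1}$, made of $\psi$-gates;
- for each $j\in[m]$, a *rounding chain* of $\ell$ $\chi$-gates, leading from $B_j$ to a register $W_j$.

To *pin* a register at $z$ is to join its nodes to the seed, with the lengths found in $X(z)$. We pin $A_0$, $B_{m+1}$ and $W_1$ at $1$, and $W_2$ at $\omega$. For each edge $\{i,j\}$ of $\Gamma$, we join the pointers of $W_i$ and $W_j$ with squared length $3$.

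The edges of the gates and of the pin of $B_{m+1}$ are called *exact*. The other edges are called *loose*.

This is a lateration graph. The seed serves as the landmark set for the rest of $A_0$, and every other node has its landmarks in its gate. There are $k+m+m\ell\le5k$ gates, so the number of nodes $n_0$ satisfies $k\le n_0\le5Nk$. The lengths come from a fixed finite set of algebraic numbers, so they can be computed to polynomially many bits in polynomial time.

Any $s\in\{-1,0,1\}^m$ defines a configuration $\mathbf x^s$. Let $B_j$ hold $\beta_j$, where
$$\beta_{m+1}=1,\qquad \beta_j=\psi_{s_j}^{-1}(\beta_{j+1})\in I_{s_j}.$$
Let $A_t$ hold the image of $\beta_1$ under $k-t$ iterations of $\mu_\lambda^{-1}$, and let the $j$th rounding chain hold the iterates of $\beta_j$ under $\chi$. Place each gate according to the value of its input.

**Proposition 4.2.** *There is $\eta_0=\eta_0(p,\kappa)>0$ such that the following hold.*

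*(a) If $s$ is a normalized coloring, then $\mathbf x^s$ is $(\kappa/2)$-regular. Its misfit is zero on exact edges and at most $C\lambda^{-k}$ on loose edges.*

*(b) Suppose that $\mathbf y$ has misfit at most $\eta\le\eta_0$ on exact edges and at most $\eta_0$ on loose edges. Then $\operatorname{dist}(\mathbf y,\mathbf x^s)\le C\eta$ for some normalized coloring $s$.*

*Proof.* (a) Regularity follows from Lemma 3.3. By Lemma 4.1, $A_0$ holds a value within $8\lambda^{-k}$ of $1$, and $W_j$ holds a value within $\exp(-m^2/2)\le\lambda^{-k}$ of $\omega^{s_j}$. Distinct cube roots of unity are at squared distance $3$.

(b) By Lemma 2.5, after an isometry the frame is within $C\eta$ of its exact position. Moving it there changes the misfits by at most $C\eta$, so we may assume that it is exact. The pin of $A_0$ and Lemma 2.5(b) put $A_0$ within $C\eta_0\le\delta_0$ of $X(1)$.

We can now apply Proposition 3.4 to one gate after another. Every gate lies within $C\eta$ of its position at its input reading. Moreover, the input and output readings of each $\varphi$-gate satisfy
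$$|z_{\rm out}-\varphi(z_{\rm in})|\le C\eta. \tag{4.2}$$
We follow each chain in the direction in which it contracts.

Let $\zeta_j$ be the reading of $B_j$. The pin puts $\zeta_{m+1}$ within $C\eta$ of $1$. If $\zeta_{j+1}\in J_0$, then $\psi(\zeta_j)\in J$ by (4.2), so $\zeta_j\in I_{s_j}\subset J_0$ for some $s_j$. This defines $s$ by backward induction. The angles $e_j$ between $\zeta_j$ and $\beta_j$ satisfy
$$e_j\le\tfrac{17}{24}(e_{j+1}+C\eta),$$
so they are all $O(\eta)$, uniformly in $m$. The same backward induction, with factor $\tfrac12$, applies to the amplifier.

Along the $j$th rounding chain we go forward. The readings stay in $I_{s_j}$ because $\tfrac45\cdot\tfrac\pi6+C\eta\le\tfrac\pi6$. At each step, their error $e$ relative to $\mathbf x^s$ becomes at most $\tfrac45e+C\eta$. Thus all readings, and hence all nodes, are within $C\eta$ of those of $\mathbf x^s$.

Each $I_s$ has diameter $1$. If $s_i=s_j$, the pointers of $W_i$ and $W_j$ are therefore at squared distance at most $1+C\eta$, so $\{i,j\}$ is not an edge of $\Gamma$. Finally, the pins of $W_1$ and $W_2$ force $s_1=0$ and $s_2=1$. ∎

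The configurations $\mathbf x^s$ are not in general position. The next lemma allows us to perturb them.

**Lemma 4.3.** *If $\mathbf x$ is $(\kappa/2)$-regular and $K$-stable, then every $\mathbf x'$ sufficiently close to $\mathbf x$ is $\kappa$-regular and $2K$-stable.*

*Proof.* Regularity follows by continuity. Write $|\mathbf v|=\max_i\|v_i\|$ and $\delta=|\mathbf x'-\mathbf x|$. Given $\mathbf y$, align it so that $\mathbf y=\mathbf x'+\mathbf v$ with $|\mathbf v|=\operatorname{dist}(\mathbf y,\mathbf x')$. Let $\eta$ be its misfit relative to the lengths of $\mathbf x'$.

The misfit of $\mathbf x+\mathbf v$ relative to $\mathbf x$ is at most $\eta+8\delta|\mathbf v|$. So some isometry $g$ satisfies
$$|\mathbf x+\mathbf v-g\mathbf x|\le\min\{|\mathbf v|,\ K(\eta+8\delta|\mathbf v|)\}.$$
In particular, $g$ moves the seed by at most $2|\mathbf v|$, and its linear part $Q$ satisfies $\|Q-I\|\le C|\mathbf v|$. Hence
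$$|\mathbf v|\le|\mathbf x'+\mathbf v-g\mathbf x'|\le K\eta+(8K+C)\delta|\mathbf v|.$$
For small $\delta$ this gives $|\mathbf v|\le2K\eta$. ∎

### 4.3 Proofs of the main results

*Proof of Theorem 2.3.* (a) Use the network of Section 4.2, with squared lengths rounded to precision $\lambda^{-k}$. If $\Gamma$ is 3-colorable, a small generic perturbation of $\mathbf x^s$ is $\kappa$-regular and has stress at most $Cn_0^2\lambda^{-2k}$. By (4.1), this is at most $\kappa^{-2cn_0}$. If $\Gamma$ is not 3-colorable, Proposition 4.2(b) shows that every configuration has stress at least $\gamma=\eta_0^2/4$.

Deciding 3-colorability is NP-hard, and under the exponential time hypothesis it cannot be done in time $2^{o(m)}$ [12]. Since $n_0=O(m\log m)$, both claims follow.

(b) Take instead $k=\lfloor D/N\rfloor-2$. Give each vertex of $\Gamma$ its own chain of $k$ $\mu_\lambda$-gates followed by one $\psi$-gate, and pin both ends at $1$. Let $W_j$ now denote the input of the $j$th $\psi$-gate, and join the pointers as before. The depth is at most $1+N(k+1)\le D$.

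Given a proper coloring $s$, let $W_j$ hold $\omega^{s_j}$. The misfit is then at most $C\lambda^{-k}\le\kappa^{-cD}$ for large $D$, also after rounding and a small generic perturbation. Conversely, if the misfit is below a small constant, (4.2) and the final pins put each reading of $W_j$ in some $I_{s_j}$. As before, $s$ is then proper. We decrease $\gamma$ if necessary. ∎

*Proof of Theorem 2.2.* We use two known results. Valiant and Vazirani [18] showed that NP = RP if formulas with exactly one satisfying assignment can be distinguished from unsatisfiable ones in randomized polynomial time. Barbanchon [7] gave a polynomial-time reduction from formulas to graphs under which the number of satisfying assignments equals the number of 3-colorings, counted up to permutation of the colors.

A proposed coloring can be checked. It therefore suffices to find, with high probability, the normalized coloring $s$ of any graph $\Gamma$ that has exactly one. We recover each $s_j$ separately.

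*The instance.* Add to the network $n_0$ copies of the pointer of $W_j$, each joined to the landmarks of that pointer with the same lengths. Add also $n_0$ nodes at $(\mathrm i,0)$, each joined to the seed. The new edges count as exact, and $n=3n_0\le15Nk$. Let $\mathbf x$ be the corresponding extension of $\mathbf x^s$. It is $(\kappa/2)$-regular.

*Stability.* Let $\mathbf y$ have misfit $\eta$ relative to the lengths of $\mathbf x$. Relative to the prescribed lengths, its misfit is at most $\eta$ on exact edges and at most $\eta+C\lambda^{-k}$ on loose edges. If $\eta$ is below a small constant, Proposition 4.2(b) and the uniqueness of $s$ give $\operatorname{dist}(\mathbf y,\mathbf x)\le C\eta$. Lemma 2.5(b) covers the added nodes.

For larger $\eta$, note that every node is within $N+1$ edges of the frame's origin. Hence $\operatorname{dist}(\mathbf y,\mathbf x)\le C(1+\sqrt\eta)$, which is again $O(\eta)$. So $\mathbf x$ is stable with a constant depending only on $p$ and $\kappa$. By Lemma 4.3, there is a configuration $\mathbf x'$ in general position, within $\lambda^{-k}$ of $\mathbf x$, that is $\kappa$-regular and $K$-stable, with $K=K(p,\kappa)$.

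*The noise.* We use the noise-flooding device familiar from cryptography. Add independent Gaussian noise of standard deviation $\varsigma=\kappa^{-cn}$ to the prescribed squared lengths. This requires no knowledge of $s$, and can be done to the required precision in polynomial time with negligible error.

The vector of prescribed squared lengths is within $Cn\lambda^{-k}$ of that of $\mathbf x'$ in Euclidean norm. So the total variation distance between our data and genuine noisy data from $\mathbf x'$ is at most
$$Cn\lambda^{-k}/\varsigma\le Cn\lambda^{-k/2}=o(1),$$
by (4.1). With probability at least $3/5$, the algorithm thus returns $\mathbf y$ with $\operatorname{mse}(\mathbf y,\mathbf x')\le1/100$.

*Decoding.* Pair the copies of the pointer with the added nodes at $(\mathrm i,0)$, and average the $n_0$ resulting distances in $\mathbf y$. By the Cauchy–Schwarz inequality, this average differs from $|\omega^{s_j}-\mathrm i|$ by at most
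$$\frac1{n_0}\sqrt{2n_0}\sqrt{\frac{3n_0}{100}}+o(1)=\frac{\sqrt6}{10}+o(1)<\frac14 .$$
The three possible values, $2\sin(\pi/12)$, $\sqrt2$ and $2\sin(5\pi/12)$, are more than $1/2$ apart. So the average determines $s_j$. A majority vote over $O(\log m)$ independent runs for each $j$ recovers $s$ with high probability. ∎

*Proof of Proposition 2.4.* Keep only an amplifier of length $k$ and the pin of $A_0$, so that $n\le Nk$. Let $\mathbf x(\theta)$ be the configuration in which $A_k$ holds $e^{\mathrm i\theta}$, and let $\mathbf v$ be its derivative at $\theta=0$. The value held by $A_0$ moves at speed $\lambda^{-k}$, and only the boundedly many pin edges change length. The derivative of the vector of squared lengths in the direction $\mathbf v$ therefore has norm at most $C\lambda^{-k}$. The same holds at a sufficiently close configuration $\mathbf x'$ in general position.

Take $\mathbf x'$ as the latent configuration, and take the exact lengths of $\mathbf x'+t\mathbf v$ as data. For small $t>0$ we have $\|\varepsilon\|\le C\lambda^{-k}t\le\sigma$, and both methods return $\mathbf x'+t\mathbf v$ up to isometry. The distance from the last pointer to the frame node $(\mathrm i,0)$ changes at a rate close to $1/\sqrt2$. Hence $\operatorname{dist}(\mathbf x'+t\mathbf v,\mathbf x')\ge t/4$, and $A\ge\lambda^{2k}/C\ge\kappa^{cn}$ for large $k$. ∎

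## 5 Discussion

The exponentially small noise threshold in [4] reflects a computational barrier. Under standard complexity assumptions, no efficient method removes it, even when each lateration and the problem as a whole are well conditioned. Theorem 2.3(b) and Proposition 2.1 show that, on graphs of bounded depth, the number of rounds of lateration plays the role of $n$.

The threshold is determined only up to the constant in the exponent, and our $c$, $\kappa_0$ and $K$ are not explicit. The factor $\log n$ in the time lower bound comes from the rounding chains, and we do not know whether it can be removed.

The results concern the worst case. In our instances, landmarks need not be adjacent to one another, distinct nodes may be very close, and nearby nodes need not be joined. The results therefore say nothing about random geometric graphs. It is open whether the barrier persists for regular lateration graphs in which the edges are exactly the pairs within a given distance.
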